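# Fundamental Limits of User-Centric Cooperative Edge Caching under Location-Independent Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a user-centric network, a user collects a file from its $K$ nearest base stations and obtains the remainder over the backhaul. The usual design gives every station the same number of coded segments of each file. We compare this design with all caching schemes for long files, including those that use the station locations, allocate memory unequally, and code nonlinearly across files.

Suppose that the download limits are the same at all user locations and do not increase with the distance rank of the station. We find the minimum mean cache size in closed form, and identical placement attains it. This holds for every deployment on a sphere and every infinite deployment of positive finite density in $\mathbb R^d$. For $n$ stations serving all of $\mathbb R^d$, other schemes can save at most a fraction $(K-1)/n$ of the memory, and this bound is sharp.

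Identical placement is optimal in the same sense for the rank-based delay of Zhang *et al.*, evaluated at the loads guaranteed at all locations. For the delay at the worst single location, this remains true when $K\le3$ and can fail when $K=6$. The main tool is a subset entropy inequality of Han type for the nearest-neighbor clusters of an arbitrary point set.

## 1 Introduction

Caches at small cell base stations (SBSs) keep traffic off the backhaul. If a user may draw on several nearby SBSs, their caches together can hold more of the library, but the farther links are slower. Zhang *et al.* [1] studied this tradeoff between caching diversity and spectrum efficiency when each user is served by its $K$ nearest SBSs. They encode each file separately with a rateless code, place equally many segments of it at every SBS, and choose these numbers greedily. We call this architecture *identical placement*.

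It is not evident that the resulting tradeoff is fundamental. Even if all SBSs have the same hardware, their positions are irregular, and some belong to far more clusters than others. An operator could move memory to well-placed SBSs, coordinate neighboring caches, or store combinations of different files. A planar network of $n$ SBSs has only $O(kn)$ clusters of size $k$ [2], whereas identical placement serves all $\binom nk$ subsets. A generic deployment also has no symmetry over which to average a competing scheme.

This paper shows that these freedoms give nothing beyond a boundary effect when the service guarantee is the same everywhere. The proof constructs a probability distribution on the clusters of any given deployment that does the work of the missing symmetry.

Our contributions are the following.

1. For every finite point set in every dimension, we construct random $k$-subsets that cover all points equally and whose mean entropy is concave in $k$. They are nearest-neighbor clusters with probability one on a sphere, and with probability at least $1-(k-1)/n$ in Euclidean space (Theorem 1).
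2. We deduce a converse for arbitrary caching schemes (Theorem 2). It gives the minimum mean cache size for location-independent download limits that do not increase with rank (Theorem 3). The answer is exact for spherical deployments and for infinite deployments with a density. Finite Euclidean deployments incur a sharp boundary factor.
3. With the same boundary factor, we find the optimum over all schemes of the delay of [1] at guaranteed loads. For $K\le3$ we also find the optimal worst-location delay (Theorem 4).
4. We show that, when each file must be recovered from a prescribed number of nearest SBSs, equal cache sizes are the only optimal allocation. This is proved on spheres of dimension at least two, for $n\ge2K$ SBSs with no four on a circle (Proposition 1).

As in [1], SBSs are ranked by distance and link rates depend only on rank. We make no optimality claim for delay averaged over one known traffic distribution.

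Section 2 discusses earlier work and Section 3 sets up the model. Section 4 proves the entropy inequality, and Section 5 applies it to content placement. Section 6 gives examples that mark the limits of the results, and Section 7 concludes.

## 2 Literature Review

Work on cooperative placement can be divided according to what is known about the network.

When the topology is given, the optimum is usually the solution of an instance-specific program. Shanmugam *et al.* [3] obtain a convex program for separately coded files and prove that uncoded placement is NP-hard. Naor and Roth [4] and Jiang and Bruck [5] minimize the memory needed to store one file on a graph. For several files and users located at the nodes, Acharya *et al.* [6] study when uncoded placement is latency-optimal. Pathegama and Cadambe [7] prove NP-hardness in that model and solve it on trees, certain cycles and graphs of large minimum degree.

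When only statistics are given, the optimization is carried out within a chosen family of schemes. Examples are independent random placement [8] and separately coded placement [1], [9].

The closest converses come from multilevel diversity coding. Suppose that a source must be recoverable from *every* $k$ encoders, with $k$ depending on the source. Roche, Yeung and Hau [10] used Han's inequality [11] to show that separate coding minimizes total storage, and Yeung and Zhang [12] obtained the whole rate region. Jiang, Marukala and Liu [13] showed that the total-storage converse needs only the cyclic windows of $k$ consecutive encoders. In our terms, they treat SBSs on a circle. For general access structures, separate coding is suboptimal [14].

Theorem 1 contains the inequalities of [11] and [13] as special cases. Its use of submodularity follows [13], and the telescoping step in Theorem 2 adapts [10]. The new ingredient is the distribution on clusters.

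For $k=2$ in dimension two, that distribution consists of the normalized exterior angles in Rivin's characterization of inscribed polyhedra [15]. Related angle sums underlie Dillencourt's toughness theorem for Delaunay triangulations [16]. Edelsbrunner, Garber and Saghafian [17] prove different covering identities for spheres enclosing $k$ points. Casini and Huerta [18] apply strong subadditivity to families of disks in a continuum that has spatial symmetries.

## 3 System Model and Formulation

### 3.1 Deployments and Clusters

Fix a dimension $d\ge1$ and a cluster size $K\ge1$. A deployment $\Phi$ is a deterministic set of distinct SBS locations of one of three types. Each type has a boundary factor $\beta$.

| Type | SBSs | User locations | $\beta$ |
|---|---|---|---|
| Spherical | $n>K$ points of the sphere $\mathbb S^d$ | $\mathbb S^d$ | $1$ |
| Finite | $n>K$ points of $\mathbb R^d$ | $\mathbb R^d$ | $1-(K-1)/n$ |
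| Infinite | a locally finite subset of $\mathbb R^d$ with a density | $\mathbb R^d$ | $1$ |

Having a density means that $|\Phi\cap[-r,r]^d|/(2r)^d\to\rho\in(0,\infty)$. This covers lattices and almost every realization of a stationary ergodic point process of finite positive intensity, including the Poisson process of [1]. General position is not assumed.

For almost every location $y$, the distances to the SBSs are distinct. Let $B_k(y)$ be the $k$th nearest SBS, and let $\mathcal B_k(y)=\{B_1(y),\dots,B_k(y)\}$. A set is a *$k$-cluster* if it is the unique set of $k$ nearest SBSs throughout some nonempty open set of locations.

### 3.2 Cooperative Content Caching

The library consists of independent, uniformly distributed files $M_1,\dots,M_F$. File $f$ has $s_f\ge1$ segments of $L$ bits and popularity $q_f>0$, with $\sum_fq_f=1$. All parties may share a random seed that is independent of the library. Every entropy below is conditioned on this seed.

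In a *scheme*, SBS $p$ stores a string $Z_p$ of $C_pL$ bits, which is an arbitrary function of the library and the seed. Both the function and $C_p$ may depend on $p$ and $\Phi$. The *mean cache size* $\bar C$ is the average of the $C_p$. For an infinite deployment it is the lower limit of the averages over $[-r,r]^d$.

A user at $y$ who requests file $f$ receives strings $X_1,\dots,X_{K+1}$. The string $X_k$ has $P_{k,f}(y)s_fL$ bits, where $P_{k,f}$ is measurable. For $k\le K$, $X_k$ is computed from the cache of $B_k(y)$. The backhaul string $X_{K+1}$ may be any function of the library. These functions may depend on $y$, $f$ and the seed. The user must recover $M_f$ with error probability at most $\delta$, for every $f$ and almost every $y$.

We consider long files. A sequence of schemes is *admissible for cache size $C$* if $L\to\infty$, $\delta\to0$ and $\limsup\bar C\le C$.

Identical placement is described by fractions $x_f\in[0,1]$ and uses cache size $\sum_fs_fx_f$. It supports, at all locations, any download ratios with

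$$
0\le P_{k,f}\le x_f\quad(k\le K),\qquad P_{K+1,f}\ge0,\qquad \sum_{k=1}^{K+1}P_{k,f}=1. \tag{1}
$$

To see this, let each SBS store $\lceil(1+L^{-1/2})x_fs_fL\rceil$ independent random parities of file $f$, and let the remote server generate fresh ones. The user takes $\lceil(1+L^{-1/2})P_{k,f}s_fL\rceil$ parities from source $k$. It then has at least $\sqrt L$ more equations than unknowns, so decoding fails with probability at most $2^{-\sqrt L}$.

### 3.3 Problem Formulation

**Minimum cache size.** Fix download limits $\hat P_{k,f}\in[0,\infty]$ satisfying

$$
\hat P_{1,f}\ge\dots\ge\hat P_{K,f},\qquad \sum_{k=1}^{K+1}\hat P_{k,f}\ge1. \tag{2}
$$

Let $C_{\min}$ be the infimum of those $C$ for which an admissible sequence satisfies $P_{k,f}(y)\le\hat P_{k,f}+o(1)$, uniformly over almost all $y$.

Two cases illustrate the definition. Recovery of file $f$ from the $k_f$ nearest SBSs corresponds to $\hat P_{k,f}=\infty$ for $k\le k_f$ and $\hat P_{k,f}=0$ otherwise. A deadline $\Delta_f$ for parallel downloads at rates $R_1\ge\dots\ge R_K$ and $R_{K+1}$ corresponds to $\hat P_{k,f}=\Delta_fR_k/(s_fL)$.

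**Minimum delay.** The group loads at $y$ are $\Omega_k(y)=\sum_fq_fP_{k,f}(y)$. Let $\tau_1\ge\dots\ge\tau_K>0$ be the spectrum efficiencies of the ranks. Put $\tau_{K+1}=\tau_1$ and $t_k=\tau_k^{-1/2}$. After optimal bandwidth allocation, the delay derived in [1] is

$$
D(\Omega)=A\Big(\sum_{k=1}^{K+1}t_k\Omega_k\Big)^2+D_{\rm BH}\,\Omega_{K+1}. \tag{3}
$$

Here $A>0$ is the mean file size divided by the bandwidth, and $D_{\rm BH}\ge0$ is the backhaul delay. We take (3) as the definition of delay and hold its coefficients fixed as $L$ grows. The function $D$ is convex and nondecreasing on nonnegative vectors.

In [1] the loads do not depend on $y$. For general schemes they may, and we consider two extensions of (3).

- The *provisioned delay* is $D(\hat\Omega)$, where $\hat\Omega_k=\operatorname{ess\,sup}_y\Omega_k(y)$. Thus $\hat\Omega_k$ is the load on group $k$ that can be guaranteed wherever the users are.
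- The *worst-location delay* is $\operatorname{ess\,sup}_yD(\Omega(y))$.

Let $D_{\rm prov}(C)$ and $D_{\rm worst}(C)$ be the infima of the lower limits of these quantities over sequences admissible for $C$. Then $D_{\rm worst}\le D_{\rm prov}$.

## 4 Cluster Entropy Analysis

We first construct a random subset of a finite point set and bound its entropy. We then realize it as the cluster of a random user.

### 4.1 A Subset Entropy Inequality

Let $Q$ be a set of $n\ge2$ points in $\mathbb R^d$. A set on the sphere is first mapped to $\mathbb R^d$ by stereographic projection from a point outside the set.

Draw $a$ uniformly from $Q$. Independently, draw a uniform unit vector $u$, with $u=\pm1$ if $d=1$. Give each point $p\ne a$ the score

$$
\kappa_{a,u}(p)=\frac{2\langle u,p-a\rangle}{|p-a|^2}.
$$

The vectors $(p-a)/|p-a|^2$ are distinct, so ties within $Q$ have probability zero. List $Q\setminus\{a\}$ as $b_1,\dots,b_{n-1}$, with scores $\kappa_1>\dots>\kappa_{n-1}$. Put $\kappa_0=\infty$ and $\kappa_n=-\infty$, and define

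$$
T_k=\{b_1,\dots,b_k\},\qquad S_k=T_{k-1}\cup\{a\},\qquad S_0=T_0=\emptyset .
$$

The score is the signed curvature of the sphere through $a$ and $p$ with normal $u$ at $a$. For $\kappa>0$, let $y(\kappa)=a+u/\kappa$. Then

$$
|p-y(\kappa)|^2-|a-y(\kappa)|^2=|p-a|^2\big(1-\kappa_{a,u}(p)/\kappa\big).
$$

This gives the following property.

> **(G)** A point $p$ is closer to $y(\kappa)$ than $a$ is, equally close, or farther, according as its score is greater than, equal to, or less than $\kappa$.

On the sphere, (G) is available for every real $\kappa$. The region $\{p:2\langle u,p-a\rangle>\kappa|p-a|^2\}$ is a ball, a half-space or the exterior of a ball. It is therefore the projection of an open cap with $a$ on its boundary, and we let $y(\kappa)$ be the center of that cap. In both geometries $y(\kappa)$ is continuous in $\kappa$.

**Lemma 1.** For $1\le k\le n-1$, the triples $(a,b_k,T_{k-1})$ and $(b_k,a,T_{k-1})$ have the same distribution. In particular, $S_k$ and $T_k$ have the same distribution.

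*Proof.* Fix distinct $a,b\in Q$. For a unit vector $u$, set $\kappa=\kappa_{a,u}(b)$ and $v=u-\kappa(b-a)$. The map $u\mapsto v$ is the reflection in the hyperplane orthogonal to $b-a$, so it preserves the uniform distribution.

Write $p-a=(p-b)+(b-a)$ and use $2\langle u,b-a\rangle=\kappa|b-a|^2$. For every $p$ we obtain

$$
2\langle u,p-a\rangle-\kappa|p-a|^2=2\langle v,p-b\rangle-\kappa|p-b|^2. \tag{4}
$$

Taking $p=a$ gives $\kappa_{b,v}(a)=\kappa$. For $p\notin\{a,b\}$, comparing signs in (4) gives

$$
\kappa_{a,u}(p)>\kappa_{a,u}(b)\iff\kappa_{b,v}(p)>\kappa_{b,v}(a).
$$

Hence the points that precede $b$ in the list for $(a,u)$ are exactly those that precede $a$ in the list for $(b,v)$. Each of $a$ and $b$ is drawn with probability $1/n$. The outcomes $(a,b,T)$ and $(b,a,T)$ are therefore equally likely for every $T$.

The last assertion follows from $S_k=T_{k-1}\cup\{a\}$ and $T_k=T_{k-1}\cup\{b_k\}$. ∎

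Recall that $g$ is *submodular* if $g(S)+g(T)\ge g(S\cup T)+g(S\cap T)$ for all $S,T$.

**Theorem 1.** Let $Q$ be any set of $n\ge2$ points in $\mathbb R^d$ or $\mathbb S^d$.

(i) For every submodular $g$, the sequence $\mathbb E\,g(S_k)$, $0\le k\le n$, is concave. In particular, for finite-valued random variables $(Z_p)_{p\in Q}$ and any random variable $V$,

$$
\frac1k\sum_{|S|=k}\mathbb P(S_k=S)\,H(Z_S\mid V)\quad\text{is nonincreasing in }k. \tag{5}
$$

(ii) Each point of $Q$ belongs to $S_k$ with probability $k/n$.

(iii) For $k\ge1$, the set $S_k$ is a $k$-cluster of $Q$ with probability one on the sphere, and with probability at least $1-(k-1)/n$ in $\mathbb R^d$.

*Proof.* (i) For $1\le k\le n-1$, we have $S_k\cup T_k=S_{k+1}$ and $S_k\cap T_k=T_{k-1}$. Thus

$$
g(S_k)+g(T_k)\ge g(S_{k+1})+g(T_{k-1}).
$$

Taking expectations and applying Lemma 1 gives

$$
2\,\mathbb E\,g(S_k)\ge\mathbb E\,g(S_{k+1})+\mathbb E\,g(S_{k-1}).
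$$

Conditional entropy is submodular and vanishes on the empty set, so (5) follows.

(ii) Both $g(S)=\mathbf 1\{p\in S\}$ and $-g$ are submodular. Hence $\mathbb P(p\in S_k)$ is affine in $k$. It equals $0$ at $k=0$ and $1/n$ at $k=1$.

(iii) Suppose that $y(\kappa)$ is defined for some $\kappa\in(\kappa_k,\kappa_{k-1})$. By (G), every point of $S_k$ is strictly closer to $y(\kappa)$ than every other point of $Q$. This persists near $y(\kappa)$, so $S_k$ is a cluster.

On the sphere such a $\kappa$ always exists. In $\mathbb R^d$ it exists when $\kappa_{k-1}>0$, that is, when at least $k-1$ points have a larger projection on $u$ than $a$ has. For almost every $u$, exactly $k-1$ choices of $a$ fail this condition. ∎

*Remark.* If $Q$ is the vertex set of a regular simplex, then $S_k$ is uniform by symmetry and (5) is Han's inequality. If $Q\subset\mathbb S^1$, then $S_k$ is a uniform cyclic window and (5) is the inequality of [13].

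### 4.2 Traffic Distributions

The next lemma converts the random sets into user locations. It also removes the boundary loss in infinite deployments.

**Lemma 2.** Consider a deployment with cache sizes of mean $\bar C$, and let $C'>\bar C/\beta$. There are a finite set $Q\subseteq\Phi$ with $|Q|>K$, a number $\theta\in(0,1]$, and absolutely continuous probability distributions $\mu_1,\dots,\mu_K$ of the user location such that

$$
\frac1{\theta|Q|}\sum_{p\in Q}C_p\le C',\qquad
\int h(\mathcal B_k(y))\,d\mu_k(y)\le\frac{\mathbb E\,h(S_k)}{\theta} \tag{6}
$$

for all $k\le K$ and all nonnegative set functions $h$. Here $S_k$ is constructed from $Q$, while $\mathcal B_k$ refers to $\Phi$. If $K\le3$, the $\mu_k$ can be chosen equal.

*Proof.* We find $Q$ and an event $\mathcal E$ on which $S_1,\dots,S_K$ are all clusters of $\Phi$, and we set $\theta=\mathbb P(\mathcal E)$.

**(1) Spherical and finite deployments.** Take $Q=\Phi$. Let $\mathcal E$ be the sure event on the sphere, and the event $\{\kappa_{K-1}>0\}$ in $\mathbb R^d$. By the proof of Theorem 1(iii), $\mathcal E$ has the required property and $\theta=\beta$.

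**(2) Infinite deployments.** Take $Q=\Phi\cap[-r,r]^d$. Let $\mathcal E$ be the event that $\kappa_K>0$ and every SBS outside $Q$ has score below $\kappa_K$. By (G) and local finiteness, $\mathcal E$ has the required property. We show that $\mathbb P(\mathcal E)\to1$ as $r\to\infty$.

Fix $R>0$. The points of score greater than $1/R$ form the open ball of radius $R$ centered at $a+Ru$. Hence $\mathcal E$ occurs if this ball lies in $[-r,r]^d$ and contains at least $K$ SBSs. Because $\Phi$ has a density, the first condition fails with probability $o(1)$.

For the second condition, fix an integer $m>K$ and tile space by half-open cubes of side $\ell$. Within each tile, divide the points of $Q$ into groups of $m$, leaving fewer than $m$ over. The point $a$ is left over with probability at most $m/(\rho\ell^d)+o(1)$.

Now condition on the group containing $a$. Let $\eta(t)$ be the probability that the first coordinate of $u$ has absolute value at most $t$, so that $\eta(t)\to0$ as $t\downarrow0$. Except with probability $\binom m2\eta(\ell\sqrt d/(2R))$, all distinct $p,p'$ in the group satisfy

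$$
|\langle u,p-p'\rangle|>\frac{\ell\sqrt d}{2R}\,|p-p'|\ge\frac{|p-p'|^2}{2R}.
$$

In that case, every member of the group whose projection on $u$ exceeds that of $a$ has score greater than $1/R$. The point $a$ is uniform in its group and independent of $u$. There are therefore at least $K$ members with larger projection, except with probability $K/m$. Altogether,

$$
\limsup_{r\to\infty}\mathbb P(\mathcal E^c)\le\frac m{\rho\ell^d}+\binom m2\eta\Big(\frac{\ell\sqrt d}{2R}\Big)+\frac Km .
$$

Let $R\to\infty$, then $\ell\to\infty$, and then $m\to\infty$. This shows that $\mathbb P(\mathcal E)\to1$. The first inequality in (6) holds for large $r$ along a sequence that attains the lower limit $\bar C$.

**(3) The distributions.** For each value that $S_k$ takes on $\mathcal E$, fix a small ball of locations having that cluster. Draw $S_k$ conditionally on $\mathcal E$, and then draw $y$ uniformly from the corresponding ball. Let $\mu_k$ be the law of $y$. The integral in (6) equals $\mathbb E[h(S_k)\mid\mathcal E]$, which is at most $\mathbb E\,h(S_k)/\theta$.

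**(4) A common distribution for $K\le3$.** Let $K=3$ and suppose that $\mathcal E$ occurs. At $y(\kappa_2)$, the SBS $b_1$ is strictly nearest, $b_2$ and $a$ are tied, and all others are farther. Decrease $\kappa$ slightly. By (G) and continuity, the order becomes strictly $b_1,b_2,a$. On an open set of locations we thus have

$$
(\mathcal B_1,\mathcal B_2,\mathcal B_3)=(T_1,T_2,S_3).
$$

Carry out step (3) with one ball for each ordered triple $(b_1,b_2,a)$. Since $T_k$ has the law of $S_k$, the resulting distribution satisfies (6) for $k=1,2,3$. For $K=2$, use $(\mathcal B_1,\mathcal B_2)=(T_1,S_2)$ in the same way. For $K=1$ there is nothing to prove. ∎

## 5 Optimal Content Placement

We now compare an arbitrary scheme with identical placement, and then solve the two problems of Section 3.3.

### 5.1 A Converse for All Schemes

Under identical placement, a fraction $(1-kx_f)^+$ of file $f$ is missing from the $k$ nearest caches. The following theorem finds a single vector $x$ that matches a given scheme for all files and all ranks at once.

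**Theorem 2.** Consider any scheme with mean cache size $\bar C$, and let $C'>\bar C/\beta$. Take $\mu_1,\dots,\mu_K$ from Lemma 2 and put $\mu_0=\mu_1$. There is $x\in[0,1]^F$ with $\sum_fs_fx_f\le C'$ such that, for all $f$ and $0\le k\le K$,

$$
\int\sum_{j=k+1}^{K+1}P_{j,f}(y)\,d\mu_k(y)\ \ge\ (1-kx_f)^+-\delta-\frac1L. \tag{7}
$$

*Proof.* Define

$$
h_f(S)=\frac{I(M_f;Z_S)}{s_fL}\in[0,1],\qquad
\xi_f=\max_{1\le k\le K}\frac{\mathbb E\,h_f(S_k)}k .
$$

Let $k_f$ attain the maximum. Relabel the files so that $k_1\le\dots\le k_F$, and put $k_0=1$. For $0\le f\le F$, let

$$
G_f(k)=\frac1{kL}\sum_S\mathbb P(S_k=S)\,H(Z_S\mid M_1,\dots,M_f).
$$

Each $G_f$ is nonincreasing by Theorem 1, and $G_F=0$.

Since the files are independent, $I(M_f;Z_S)\le I(M_f;Z_S\mid M_1,\dots,M_{f-1})$. Therefore

$$
s_f\xi_f\le G_{f-1}(k_f)-G_f(k_f)\le G_{f-1}(k_{f-1})-G_f(k_f).
$$

Summing over $f$ gives

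$$
\sum_fs_f\xi_f\le G_0(1)\le\frac1{|Q|}\sum_{p\in Q}C_p .
$$

Set $x_f=\min\{1,\xi_f/\theta\}$. By (6) and $h_f\le1$, we have $\sum_fs_fx_f\le C'$ and

$$
\int h_f(\mathcal B_k(y))\,d\mu_k(y)\le\min\{1,kx_f\}. \tag{8}
$$

This also holds for $k=0$, with $\mathcal B_0=\emptyset$.

The strings $X_1,\dots,X_k$ are determined by $Z_{\mathcal B_k(y)}$ and the seed. For almost every $y$, Fano's inequality therefore gives

$$
\begin{aligned}
(1-\delta)s_fL-1&\le I\big(M_f;Z_{\mathcal B_k(y)},X_{k+1},\dots,X_{K+1}\big)\\
&\le s_fL\Big(h_f(\mathcal B_k(y))+\sum_{j>k}P_{j,f}(y)\Big).
\end{aligned} \tag{9}
$$

Divide by $s_fL$, integrate against $\mu_k$, and apply (8). ∎

### 5.2 Minimum Cache Size

**Theorem 3.** For download limits satisfying (2), let

$$
C^\star=\sum_{f=1}^Fs_f\max_{1\le k\le K}\frac1k\Big(1-\sum_{j=k+1}^{K+1}\hat P_{j,f}\Big)^+ .
$$

Then $\beta C^\star\le C_{\min}\le C^\star$, and identical placement meets the limits with cache size $C^\star$. In particular, $C_{\min}=C^\star$ on every spherical deployment and every infinite deployment with a density.

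*Proof.* Denote the maximum for file $f$ by $x_f^\star$. Take an admissible sequence for $C$ that meets the limits, and fix $C'>C/\beta$. Theorem 2 applies with this $C'$ to all sufficiently late schemes. It yields vectors $x$ with $\sum_fs_fx_f\le C'$ and

$$
kx_f\ge1-\sum_{j>k}\hat P_{j,f}-o(1)\qquad(1\le k\le K).
$$

Thus $x_f\ge x_f^\star-o(1)$, and so $C^\star\le C'$. Letting $C'\downarrow C/\beta$ proves the lower bound.

For the upper bound, use identical placement with fractions $x_f^\star$. Fix $f$, and let $i$ be the number of ranks $k\le K$ with $\hat P_{k,f}\ge x_f^\star$. These are the first $i$ ranks, by (2). The total fraction that a user may collect is

$$
\sum_{k\le K}\min\{x_f^\star,\hat P_{k,f}\}+\hat P_{K+1,f}=ix_f^\star+\sum_{j>i}\hat P_{j,f}.
$$

This is at least $1$, by (2) if $i=0$ and by the definition of $x_f^\star$ otherwise. Hence some download ratios satisfy both (1) and the limits. ∎

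*Remark.* If file $f$ must be recovered from the $k_f$ nearest SBSs, then $C^\star=\sum_fs_f/k_f$. This is also the cost of recovery from *any* $k_f$ SBSs [10]. When $\beta=1$, knowing that users always contact their nearest SBSs saves no memory.

### 5.3 Minimum Delay and Cluster Size

The best delay of identical placement is the value of the convex quadratic program

$$
D^\star(C)=\min\Big\{D(\Omega):\ \Omega_k=\sum_fq_fP_{k,f},\ \ (x,P)\text{ satisfies (1)},\ \ x\in[0,1]^F,\ \ \sum_fs_fx_f\le C\Big\}. \tag{10}
$$

A user may turn to the backhaul before exhausting its cluster, so (10) also optimizes how many ranks are used.

**Theorem 4.** For every deployment, every $K$ and every $C\ge0$,

$$
D^\star(C/\beta)\le D_{\rm prov}(C)\le D^\star(C).
$$

If $K\le3$, the same bounds hold for $D_{\rm worst}(C)$. The bounds coincide on spherical deployments and on infinite deployments with a density.

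*Proof.* Identical placement gives the upper bounds.

For the lower bounds, fix $C'>C/\beta$. Let $\Omega^\star$ be optimal in (10) for cache size $C'$, and put $\pi=\nabla D(\Omega^\star)$. With $\bar t=\sum_kt_k\Omega_k^\star$,

$$
\pi_k=2A\bar t\,t_k\quad(k\le K),\qquad \pi_{K+1}=2A\bar t\,t_1+D_{\rm BH}. \tag{11}
$$

Set $\tilde\pi_0=0$ and $\tilde\pi_k=\min\{\pi_k,\pi_{K+1}\}$ for $1\le k\le K+1$. The increments $\lambda_k=\tilde\pi_{k+1}-\tilde\pi_k$, $0\le k\le K$, are nonnegative and sum to $\pi_{K+1}$. For every $\Omega\ge0$, summation by parts gives

$$
\langle\pi,\Omega\rangle\ge\langle\tilde\pi,\Omega\rangle=\sum_{k=0}^K\lambda_k\sum_{j>k}\Omega_j. \tag{12}
$$

Let $J$ be the largest $k\le K$ with $\pi_k\le\pi_{K+1}$. Then $\lambda_k=0$ for $k>J$. Given any $x$ that is feasible for $C'$, let users exhaust ranks $1,\dots,J$ in order and take the remainder over the backhaul. The resulting loads give equality in (12). For $k\le J$, their tail sums are $\sum_fq_f(1-kx_f)^+$. First-order optimality of $\Omega^\star$ therefore implies

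$$
\sum_{k=0}^K\lambda_k\sum_fq_f(1-kx_f)^+\ge\langle\pi,\Omega^\star\rangle. \tag{13}
$$

Now take a sufficiently late scheme in an admissible sequence for $C$. We may assume that its loads are essentially bounded, since otherwise both of its delays are infinite. Put $\epsilon=\delta+1/L$. Multiplying (7) by $q_f$ and summing over $f$ gives an $x$, feasible for $C'$, with

$$
\sum_{j>k}\hat\Omega_j\ge\sum_fq_f(1-kx_f)^+-\epsilon\qquad(0\le k\le K). \tag{14}
$$

By (12)–(14), $\langle\pi,\hat\Omega-\Omega^\star\rangle\ge-\pi_{K+1}\epsilon$. Convexity then gives

$$
D(\hat\Omega)\ge D^\star(C')-\pi_{K+1}\epsilon.
$$

If $K\le3$, all $\mu_k$ can be taken equal to one distribution $\mu$. Then (14) holds with $\int\Omega(y)\,d\mu(y)$ in place of $\hat\Omega$. The same argument, together with Jensen's inequality, gives

$$
\operatorname{ess\,sup}_yD(\Omega(y))\ge D\Big(\int\Omega(y)\,d\mu(y)\Big)\ge D^\star(C')-\pi_{K+1}\epsilon.
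$$

Let $\epsilon\to0$ and then $C'\downarrow C/\beta$. The compact feasible sets of (10) decrease to the feasible set for $C/\beta$, so $D^\star(C')\to D^\star(C/\beta)$. ∎

*Remark.* An optimizer of (10) also minimizes the linear cost with prices (11). Rank $k$ therefore carries no traffic if

$$
2A\bar t\,(t_k-t_1)>D_{\rm BH}.
$$

Under the reverse strict inequality, rank $k$ is used in full for every file that needs the backhaul. Replacing $\bar t$ by its upper bound $t_K$ recovers the sufficient condition on cluster size in [1, Proposition 2].

### 5.4 Uniqueness of the Memory Allocation

On a circle with $k$ dividing $n$, storing a whole file at every $k$th SBS is as efficient as identical placement. In higher dimensions, such unequal allocations disappear for generic deployments.

**Proposition 1.** Let $\Phi\subset\mathbb S^d$, with $d\ge2$, $n\ge2K$ and no four SBSs on a circle. Require each file $f$ to be recovered from the $k_f\le K$ nearest SBSs. In every admissible sequence that does so with cache size $C^\star=\sum_fs_f/k_f$, each individual cache size $C_p$ tends to $C^\star$.

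*Proof.* **(1) A rigidity property.** Let $1\le k\le K$ and $w:\Phi\to\mathbb R$. Suppose that $\sum_{p\in S_k}w(p)=c$ almost surely. We claim that $w\equiv c/k$.

By Lemma 1, the sum over $T_k$ also equals $c$. Hence $w(b_k)=w(a)$ almost surely.

Fix $a$. The scores order the points $z_p=(p-a)/|p-a|^2$ by their projections on $u$. No three of these points are collinear, because a line corresponds to a circle through $a$. Choose a two-dimensional subspace on which their projections remain distinct, with no three collinear. Choose a direction $u$ in this subspace without ties, and rotate it within the subspace to $-u$.

A point $p$ of initial rank $j\le k$ ends with rank $n-j\ge k$, and its rank changes by one at a time. It therefore has rank $k$ in some direction without ties, and hence on an open set of directions. Thus $w(p)=w(a)$.

The set $S_k$ determined by $a$ and the initial $u$ has positive probability, and all its members have weight $w(a)$. So $kw(a)=c$. As $a$ was arbitrary, the claim follows.

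**(2) The case of equality.** Pass to a subsequence on which all joint entropies of files and caches, divided by $L$, converge. Write $H$, $I$ and $G_f$ for the normalized limits. Merge files with equal $k_f$, so that $k_1<\dots<k_F$, and put $k_0=1$.

By (9), every $k_f$-cluster $S$ satisfies $I(M_f;Z_S\mid M_1,\dots,M_{f-1})=s_f$. Consequently,

$$
C^\star=\sum_f\big[G_{f-1}(k_f)-G_f(k_f)\big]
=G_0(1)-\sum_f\big[G_{f-1}(k_{f-1})-G_{f-1}(k_f)\big].
$$

We have $G_0(1)\le C^\star$, and the terms of the last sum are nonnegative. They must all vanish.

The sequence $kG_{f-1}(k)$, extended by $0$ at $k=0$, is concave. If $k_{f-1}<k_f$, it meets its chord over $[0,k_f]$ at the interior point $k_{f-1}$, so it is linear on that interval. Hence $G_{f-1}(k)=G_{f-1}(1)$ for all $k\le k_f$. This is trivial in the remaining case $f=k_1=1$.

By Theorem 1(ii), the two sides of

$$
H(Z_S\mid M_1,\dots,M_{f-1})\le\sum_{p\in S}H(Z_p\mid M_1,\dots,M_{f-1})
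$$

then have the same mean when $S=S_k$ and $k\le k_f$. Equality therefore holds almost surely. Apply this at $k=k_f$ with the indices $f$ and $f+1$, and subtract. When $f=F$, the entropies in the second identity are all zero. We obtain

$$
s_f=\sum_{p\in S_{k_f}}I(M_f;Z_p\mid M_1,\dots,M_{f-1})\quad\text{almost surely}.
$$

By step (1), $I(M_f;Z_p\mid M_1,\dots,M_{f-1})=s_f/k_f$ for every $p$. Summing over $f$ gives $H(Z_p)=C^\star$.

This holds along every convergent subsequence, so $\liminf C_p\ge C^\star$ for all $p$. Since $\limsup\bar C\le C^\star$, the proposition follows. ∎

## 6 Examples

Four examples show that the boundary factor is sharp and that the main restrictions cannot simply be dropped.

### 6.1 The Boundary Factor

Place $n$ SBSs on a line in $\mathbb R^d$, with $K$ dividing $n+1$. Require one file of unit size to be recovered from the $K$ nearest SBSs, so that $C^\star=1/K$.

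Every cluster consists of consecutive SBSs. It is therefore enough to store the file at positions $K,2K,\dots,n+1-K$. The mean cache size is $(n-K+1)/(nK)=\beta C^\star$, which attains the lower bound in Theorem 3.

### 6.2 Location-Dependent Guarantees

Place three SBSs at equal spacing on a circle. Require two unit files to be recovered from the two nearest SBSs. In the cell of SBS 1 only, require also that $M_1$ be recovered from the nearest SBS.

With separate coding, $M_2$ needs total memory $3/2$. File $M_1$ needs one unit at SBS 1 and one unit shared between the other two, for an overall total of $7/2$. Storing $M_1$, $M_2$ and $M_1\oplus M_2$ uses only $3$. This is Yeung's example [14] in geometric form. Coding across files can thus help when the guarantee varies with location.

### 6.3 Unequal Transmit Powers

Suppose that users on a sphere rank SBSs by received power under a power-law path loss, and that one SBS is much stronger than the rest. Each other SBS outranks it only in a small neighborhood, and these neighborhoods are disjoint. The strong SBS is then among the best two for every user.

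One copy of a unit file now allows recovery from the best two SBSs, whereas identical placement uses total memory $n/2$. Ranking by distance is therefore a necessary part of the model.

### 6.4 Worst-Location Delay with Six Ranks

Let $\Phi=\{0,9,11,13,15\}+24\mathbb Z\subset\mathbb R$ and $K=6$. Take one unit file, $A=t_1=1$, $t_2=\dots=t_6=2$ and $D_{\rm BH}=4$. If a user obtains the fraction $\sigma_k$ from its $k$ nearest SBSs and the remaining $1-\sigma_6$ over the backhaul, then

$$
D=5-2(\sigma_1+\sigma_6)+(\sigma_6-\sigma_1)^2.
$$

Store independently coded fractions $2\gamma,\gamma,0,0,\gamma$ at the five residue classes, respectively. The mean cache size is $C=4\gamma/5$. Each user takes everything in its cluster.

The five SBSs nearest to $y$ contain one member of each class, and together hold $4\gamma$. The sixth belongs to the class nearest to $y+12$. Working modulo $24$, there are three cases for almost every $y$.

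- If $|y|<4.5$, the nearest SBS has class $0$.
- If $|y-12|<4.5$, the sixth SBS has class $0$.
- Otherwise, these two SBSs have classes $9$ and $15$, in some order.

In each case the first and sixth SBSs together hold at least $2\gamma$. Hence $\sigma_1+\sigma_6\ge6\gamma$. Also $\sigma_6\le6\gamma$, so

$$
D_{\rm worst}(C)\le5-12\gamma+36\gamma^2.
$$

Identical placement has $\sigma_1+\sigma_6\le7C$, so $D^\star(C)\ge5-11.2\gamma$. For $0<\gamma<1/45$, it follows that $D_{\rm worst}(C)<D^\star(C)$. The worst-location statement of Theorem 4 therefore does not extend to all $K$.

## 7 Conclusions and Future Work

Nearest-neighbor clusters obey an entropy inequality of Han type, however irregular the deployment. As a result, identical coded placement gives the exact tradeoff between mean cache size and the location-independent guarantees studied here, on spherical deployments and on infinite deployments with a density. On finite Euclidean deployments, topology knowledge, unequal memory and coding across files together save at most a fraction $(K-1)/n$ of the memory.

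Whether identical placement minimizes the worst-location delay for $K=4$ and $K=5$ remains open. It would also be useful to find the corresponding limits for multi-tier networks, where unequal powers change the shape of the clusters.
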